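\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite}
\usepackage{algorithm, algpseudocode}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Koopman-Based Observer Synthesis for Smooth Flows:\\ The Generic Readout Degree Is One or Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Luenberger observer built on a lifted Koopman model is a linear filter of the output followed by a linear readout of the state. This paper determines when the error of such observers can be made arbitrarily small, and how nonlinear the readout must be when it cannot.
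We consider smooth continuous-time systems on a compact subset of $\mR^n$, with the mean-square error taken under an ergodic measure that is not a point mass.
For generic smooth outputs, a linear readout suffices if and only if the number of outputs reaches a spectral multiplicity of the Koopman operator. This multiplicity is infinite whenever the entropy is positive, which leaves an error floor that no dictionary or gain removes.
Our main result is that a \emph{quadratic} readout of one generic output suffices for every such system, in every dimension. It approximates uniformly every continuous function that vanishes at the equilibria. For generic $C^s$ outputs with $s$ finite, the filter order can be fixed at $s+2(n+1)^2$, independently of the accuracy.
Versions are proved for generic vector fields with prescribed sensors, for prevalent outputs, and for generic analytic outputs on analytic systems without equilibria. Exceptional systems exist, and the bandwidth of our filters grows with the accuracy.
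\end{abstract}

\section{Introduction}
Feedback control and process monitoring rely on a state that is seldom measured in full. For linear systems, the missing information is supplied by a Luenberger observer, whose gain solves a convex problem. Much of the appeal of \emph{data-driven} operator methods lies in the hope of carrying this construction over to nonlinear systems.

The {\it Koopman operator} offers a route, because it propagates functions of the state linearly. Extended dynamic mode decomposition (EDMD) and its generator version, gEDMD \cite{klus}, fit a matrix to this action on a finite dictionary of functions.

Our subject is {\it Koopman--Luenberger observers}, which apply linear output injection to such a model. They originate with Surana and Banaszuk \cite{surana}, who assumed an exact finite lifting. Mohet et al.\ \cite{mohet} obtained convergence on a Hardy space for holomorphic systems with a stable equilibrium. Ye and Tang \cite{yetang} bounded the mismatch of a finite dictionary by a sector and designed the gain through linear matrix inequalities (LMIs). On a van der Pol oscillator, they observed the root-mean-square (RMS) error to fall from $0.123$ to $0.022$ as the dictionary degree rose from $4$ to $8$. Tang \cite{tang} then replaced the dictionary by a kernel and gave operator conditions for observability and convergence.

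These works leave open \emph{for which systems a rich enough lifting drives the error to zero}, and what should be changed for the others.
For linear readouts, the closest results concern cyclic vectors of maps. Koltai and Kunde \cite{koltai} showed that the delays of a generic $L^2$ output span $L^2$ for a generic measure-preserving map. Burguet and Shi \cite{burguet} showed that, under positive entropy, the shifts of finitely many functions never span all continuous functions. The latter does not by itself prevent recovery of the $n$ state coordinates.
At the other extreme, a linear filter with an arbitrary continuous readout is known to suffice, under distinguishability for Kazantzis--Kravaris/Luenberger (KKL) observers \cite{andrieu}, and generically by Takens-type theorems \cite{takens, grigoryeva, echo}. That readout can be approximated by polynomials \cite{boyd}, but their degree grows with the accuracy.
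Quadratic readouts have been successful in reservoir computing \cite{lu, bollt, gauthier}. We know of no theorem, however, giving generic state reconstruction by linear filters at \emph{any} fixed readout degree.

We settle the generic case as follows, for smooth flows on compact sets and ergodic measures other than point masses.
\begin{itemize}
    \item The error of every Koopman--Luenberger observer is bounded below by a Wiener error, which is the exact infimum for analytic systems. For $m$ generic outputs, the infimum is zero if and only if $m$ reaches a spectral multiplicity $m^\star$. We have $m^\star=1$ on limit cycles and quasiperiodic tori, and $m^\star=\infty$ under positive entropy.
    \item For \emph{every} smooth flow and a generic smooth scalar output, quadratic forms in the past output approximate uniformly all continuous functions that vanish at the equilibria. Thus the least sufficient degree is generically one or two, whatever the dimension. For generic $C^s$ outputs with $s<\infty$, the filter order need not grow either.
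    \item The genericity can be moved from the sensor to the system. For a generic smooth vector field, the same approximation property holds for \emph{every} analytic output with finitely many critical points, such as a single coordinate.
\end{itemize}
We also prove a mean-square version for almost every $C^s$ output. In the absence of equilibria, we add a noise bound and a version for analytic systems with generic analytic outputs.

The main proof encodes a prescribed function in the energy of a small, fast oscillation. This device goes back to Nash's embedding theorem \cite{nash}, and our use of Baire category follows Kahane's proof of Kolmogorov's superposition theorem \cite{kahane}.

Linear readouts are analyzed in \S\ref{sec:linear} and quadratic ones in \S\ref{sec:quadratic}. Three examples are solved in \S\ref{sec:examples}, and \S\ref{sec:conclusions} concludes.

\section{Koopman--Luenberger Observers and Their Error Analysis}\label{sec:linear}
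We study the system
\begin{equation}\label{eq:system}
    \dot x = f(x), \quad y = h(x), \quad x\in\mc X\subset\mR^n, \quad y\in\mR^m.
\end{equation}
\begin{assumption}
The set $\mc X$ is compact and forward invariant. The field $f$ is $C^\infty$ and vanishes outside a closed ball $\mc D$ whose interior contains $\mc X$.\footnote{This is arranged by a cutoff that leaves $f$ unchanged near $\mc X$.} The map $h$ is continuous on $\mc D$. The symbol $\mu$ denotes an ergodic invariant probability measure on $\mc X$ that is not a point mass.
\end{assumption}

The flow $\mc S^t$ exists for all $t\in\mR$ and preserves $\mc D$. Let $\mc U=\{x: f(x)\neq0\}$, and let $\mc E=\mc X\setminus\mc U$ be the set of equilibria in $\mc X$. Ergodicity gives $\mu(\mc E)=0$. For an open $O\subset\mc D$, let $C_0(O)$ be the space of continuous functions on $\mc D$ that vanish off $O$. We write $e_k(x)=x_k$ and use $\|\cdot\|_\infty$ for the supremum over $\mc D$. Constants $c$ may change from line to line.

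A property is \emph{generic} if it holds on a countable intersection of open dense sets. It is \emph{prevalent} \cite{hunt} if it holds on a Borel set all of whose translates have full measure under one compactly supported probability measure.

\subsection{Koopman Operator and Linear Filters of the Output}
The operators $\mc K^tg=g\circ\mc S^t$ form a strongly continuous group of isometries of $C(\mc D)$, with generator $\mc Lg=\nabla g\cdot f$ on $C^1$ functions. For $\operatorname{Re}\lambda>0$, put
$$ \mc R_\lambda=(\lambda+\mc L)^{-1}=\int_0^\infty e^{-\lambda t}\mc K^{-t}\dd t. $$
An \emph{observer of order $N$ and degree $d$} is a system
\begin{equation}\label{eq:observer}
    \dot\xi=F\xi+Gy, \quad \hat x=q(\xi,y),
\end{equation}
where $F\in\mR^{N\times N}$ is Hurwitz and the readout $q$ is a polynomial map of degree at most $d$. As in KKL theory \cite{andrieu}, the \emph{steady-state map}
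$$ T=\int_0^\infty e^{Ft}G\,\mc K^{-t}h\dd t $$
satisfies $\mc LT=FT+Gh$. Therefore
\begin{equation}\label{eq:transient}
    \xi(t)-T(x(t))=e^{Ft}\big(\xi(0)-T(x(0))\big).
\end{equation}
By Birkhoff's theorem, the long-run RMS error on $\mu$-almost every trajectory is $\|\id-q(T,h)\|_{L^2(\mu)}$. The best accuracy at degree $d$ is thus
\begin{equation}
    E_d(h)=\inf_{N,F,G,q}\|\id-q(T,h)\|_{L^2(\mu)}.
\end{equation}

Let $\mc V(h)$ be the closed span in $C(\mc D)$ of the past outputs $\mc K^{-t}h_k$, $t\ge0$, $1\le k\le m$.
We call $h$ \emph{time-analytic} on a compact invariant set $\mc Y$ if the functions $t\mapsto h(\mc S^tx)$, $x\in\mc Y$, have uniformly bounded holomorphic extensions to a strip $|\operatorname{Im}t|<2\tau$.
By Cauchy's existence theorem in complex time, this holds when $f$ and $h$ are analytic near $\mc Y$. In that case, one value of $\tau$ serves for all entire $h$.

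\begin{lemma}\label{lem:past}
(a) The components of every steady-state map lie in $\mc V(h)$. For each $\alpha>0$, the functions $\mc R_\alpha^lh_k$, $l\ge1$, span a dense subspace of $\mc V(h)$.

(b) If $h$ is time-analytic on $\mc Y$, then every $\mc K^th_k$, $t\in\mR$, is a uniform limit on $\mc Y$ of members of $\mc V(h)$.
\end{lemma}
\begin{proof}
The first claim follows from the integral defining $T$. For a finite signed measure $\mu'$, put $u_k(t)=\int\mc K^{-t}h_k\dd\mu'$. If $\mu'$ annihilates all $\mc R_\alpha^lh_k$, then the Laplace transform of $u_k$ vanishes to infinite order at $\alpha$, so $u_k=0$ on $[0,\infty)$. In (b), if $\mu'$ is supported on $\mc Y$ and annihilates $\mc V(h)$, then $u_k$ is analytic and vanishes on $[0,\infty)$, hence on $\mR$. The Hahn--Banach theorem gives both approximation statements.
\end{proof}

\begin{remark}
The number $E_1(h)$ is the best accuracy of Koopman--Luenberger observers over all dictionaries in the domain of $\mc L$, all stabilizing gains, and all affine readouts. Indeed, the observer $\dot{\hat z}=A\hat z+L(y-C\hat z)$ has the form \eqref{eq:observer} with $F=A-LC$.
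Conversely, given $(F,G)$, take the dictionary $\phi=(T,h)$ and $C=[0\ \ I]$. Since $\mc LT=FT+Gh$ exactly, gEDMD has a least-squares solution $A$ of the following form, for which we choose $L$ as shown:
$$ A=\begin{bmatrix}F&G\\A_{21}&A_{22}\end{bmatrix}, \quad L=\begin{bmatrix}G\\A_{22}+I\end{bmatrix}. $$
Then $A-LC$ is Hurwitz, and the first block of $\hat z$ obeys \eqref{eq:observer}. Direct use of $y$ in the readout does not change the infimum, by Lemma \ref{lem:past}(a).
\end{remark}

\subsection{Observation Error at the Large-Dictionary Limit}
The group $\mc K^t$ is unitary on the mean-zero subspace $L^2_0(\mu)$ of complex $L^2(\mu)$. The spectral theorem \cite{cfs} provides a finite measure $\sigma$ on $\mR$, Hilbert spaces $H_\nu$ of dimension $M(\nu)\in\{1,2,\dots,\infty\}$, and a unitary map $u\mapsto\tilde u$ from $L^2_0(\mu)$ onto $\int^\oplus H_\nu\dd\sigma(\nu)$. This map turns $\mc K^t$ into multiplication by $e^{\ii\nu t}$. For a general $u$, we subtract the mean before forming $\tilde u$. Define $W(h)\ge0$ by
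$$ W(h)^2=\sum_{k=1}^n\int\operatorname{dist}\big(\tilde e_k(\nu),\,\operatorname{span}\{\tilde h_j(\nu)\}_{j=1}^m\big)^2\dd\sigma(\nu). $$
This is the error of Wiener's noncausal filter \cite{wiener}, and the lower bound below is the classical projection argument.

\begin{theorem}[Error floor of linear readouts]\label{th:floor}
We have $E_1(h)\ge W(h)$, with equality if $h$ is time-analytic on $\supp\mu$. Moreover, if $x(0)$ has law $\mu$, then every estimate of $x(t)$ that is a continuous affine functional of $y|_{[0,t]}$ has RMS error at least $W(h)$.
\end{theorem}
\begin{proof}
Let $\mc W$ be the closed span in $L^2(\mu)$ of the constants and all $\mc K^th_j$, $t\in\mR$. A function $v\in L^2_0(\mu)$ is orthogonal to $\mc W$ exactly when each measure $\langle\tilde h_j,\tilde v\rangle\dd\sigma$ has zero Fourier transform. This means that $\tilde v(\nu)\perp\tilde h_j(\nu)$ almost everywhere. Projection onto $\mc W$ therefore acts separately in each $H_\nu$, and
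$$\textstyle W(h)^2=\sum_k\operatorname{dist}(e_k,\mc W)^2=\sum_k\operatorname{dist}(\mc K^te_k,\mc W)^2. $$
All the estimates in question have components in $\mc W$, which proves the lower bounds. In the time-analytic case, Lemma \ref{lem:past} shows that affine readouts are dense among the real functions in $\mc W$.
\end{proof}

The last assertion covers time-varying gains and infinite-dimensional liftings, including those of \cite{mohet, tang}. It also limits the LMI certificate of \cite{yetang}: when $W(h)>0$, a small sector bound must be paid for by a large gain.

\begin{corollary}
Let a dictionary $\phi$ contain $e_1,\dots,e_n$ and satisfy $h=C\phi$ and $\|\mc L\phi-A\phi\|\le c_r\|\phi\|$ on $\mc X$. Suppose that a nonnegative quadratic form $V$ of the error $e=\phi(x)-\hat z$ satisfies $\dot V\le-\|e\|^2+\gamma\|(\mc L\phi-A\phi)(x)\|^2$ with $\gamma\ge0$. Then
$$ \gamma^{1/2}c_r\|\phi\|_{L^2(\mu)}\ge W(h). $$
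\end{corollary}
\begin{proof}
Take $x(0)\sim\mu$ and $\hat z(0)=0$. Then $\mathbb E\|e(t)\|^2\ge W(h)^2$ for all $t$. Average the dissipation inequality over $\mu$ and over $[0,t]$, and let $t\to\infty$.
\end{proof}

\subsection{Observation Error with Generic Outputs}
Whether the floor vanishes is generically decided by
$$ m^\star=\operatorname{ess\,sup}\{M(\nu):\ \tilde e_k(\nu)\ne0\text{ for some }k\}, $$
the largest multiplicity at a frequency present in the state.

\begin{theorem}[When linear readouts suffice]\label{th:linear}
Let $1\le s\le\infty$ and consider outputs $h\in C^s(\mc D,\mR^m)$.

(a) If $m\ge m^\star$, then $E_1(h)=0$ for generic $h$.

(b) If $m<m^\star$, then $W(h)>0$ on an open, dense and prevalent set of $h$.

(c) If $\mu$ has discrete spectrum, then $m^\star=1$. If $\mu$ has positive entropy, then $m^\star=\infty$.
\end{theorem}
\begin{proof}
Let $\phi_1,\phi_2,\dots$ list the monomials. Their span is dense in $L^2(\mu)$, so the vectors $\tilde\phi_l(\nu)$ span a dense subspace of $H_\nu$ for almost every $\nu$.

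(a) Given an output $h^0$, let $h=h^0+\sum_l\delta_l\phi_l\zeta_l$, where the $\zeta_l$ are independent and uniform on $[-1,1]^m$. Choose $\delta_l>0$ so small that the series converges absolutely and $h$ always lies in a given open neighborhood of $h^0$. Then $\sum_l\delta_l\|\tilde\phi_l(\nu)\|<\infty$ almost everywhere.

Fix a typical $\nu$ with $p=M(\nu)\le m$, and pick $p$ monomials whose transforms form a basis of $H_\nu$. Condition on the coefficients of all other monomials. The determinant of $\tilde h_1(\nu),\dots,\tilde h_p(\nu)$ is then a nonzero polynomial in the remaining coefficients, so it is almost surely nonzero. By Fubini's theorem, some $h$ in the neighborhood has $W(h)=0$.

Now set $h^\epsilon=\pi^{-1/2}\int_\mR e^{-t^2}\mc K^{\epsilon t}h\dd t$. The derivatives of the flow grow at most exponentially in $|t|$, so $h^\epsilon\to h$ in $C^s$ as $\epsilon\downarrow0$. The output $h^\epsilon$ is time-analytic, and its transform is $e^{-\epsilon^2\nu^2/4}\tilde h$. Hence $E_1(h^\epsilon)=W(h^\epsilon)=0$. The sets $\{h:E_1(h)<1/l\}$ are therefore dense. They are open because $T$ depends continuously on $h$ for a fixed filter.

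(b) For some $k$, we have $\tilde e_k(\nu)\ne0$ and $M(\nu)>m$ on a set of positive measure. There are only countably many $m$-tuples of monomials. So one such tuple $\psi$ makes $\tilde e_k,\tilde\psi_1,\dots,\tilde\psi_m$ linearly independent on a set $B$ of positive measure.

Let $\mc O$ be the set of $h$ for which the Gram determinant of $\tilde e_k,\tilde h_1,\dots,\tilde h_m$ is not almost everywhere zero. Clearly $W>0$ on $\mc O$. The complement of $\mc O$ is closed, since $L^2$ convergence gives almost everywhere convergence along a subsequence.
For any $h$ and $\nu\in B$, the determinant for $h+\lambda\psi$ is a polynomial in $\lambda\in\mR$ of degree exactly $2m$. Thus every line parallel to $\psi$ has at most $2m$ points outside $\mc O$. It follows that $\mc O$ is dense and prevalent.

(c) The eigenvalues of an ergodic flow are simple, which gives the first claim. For the second, we use two classical facts.
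First, an ergodic flow of positive entropy has a Bernoulli flow as a factor \cite{ornstein}, and a Bernoulli flow, being a K-flow, has countable Lebesgue spectrum \cite{cfs}. Hence $M=\infty$ almost everywhere for the absolutely continuous part of $\sigma$.
Second, for an ergodic automorphism, a function with singular spectral measure is measurable with respect to the largest zero-entropy factor \cite{rokhlin}.

Choose $t_0>0$ with $\mc S^{t_0}$ ergodic. If every $e_k$ had singular spectral measure for the flow, the same would hold for $\mc S^{t_0}$. Since the $e_k$ generate the Borel sets, the entropy would be zero. So some $\tilde e_k$ is nonzero on a set charged by the absolutely continuous part of $\sigma$, and $m^\star=\infty$.
\end{proof}

\section{Observer Design with a Quadratic Readout}\label{sec:quadratic}
Under positive entropy, then, no number of generic sensors makes a linear readout sufficient. We now show that one generic sensor is enough at degree two. In this section $m=1$ unless stated otherwise.

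\begin{definition}
Let $\mc Q(h)$ be the closed span in $C(\mc D)$ of the products $(\mc K^{-t}h)(\mc K^{-t'}h)$ with $t,t'\ge0$. The pair $(f,h)$ is \emph{quadratically observable} if $\mc Q(h)\supset C_0(\mc U)$.
\end{definition}

By Lemma \ref{lem:past}, $\mc Q(h)$ is the closure of the set of quadratic forms in steady-state maps. Since $\mu(\mc E)=0$, the space $C_0(\mc U)$ is dense in $L^2(\mu)$. Quadratic observability therefore gives $E_2(h)=0$ for all admissible $\mu$ at once.

\subsection{Form of the Observer}
The observer is a bank of resonators, and the readout combines their energies. We first construct the signals that these resonators detect.

A \emph{carrier} is a pair $(a,\theta)$ of real functions in $C_c^\infty(\mc U)$ such that $\mc L\theta=1$ on $\supp a$. For $b=ae^{\ii\nu\theta}$, we have $\mc Lb-\ii\nu b=(\mc La)e^{\ii\nu\theta}$. Differentiating $e^{\ii\nu t}\mc K^{-t}b$ in $t$ gives
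\begin{equation}\label{eq:carrier}
    \|\mc K^{-t}b-e^{-\ii\nu t}b\|_\infty\le|t|\,\|\mc La\|_\infty, \quad t,\nu\in\mR.
\end{equation}
Thus $b$ is an approximate Koopman eigenfunction, with a defect that \emph{does not grow with the frequency}.

\begin{lemma}\label{lem:cover}
For each compact $K\subset\mc U$, there are carriers $(\chi_r,\vartheta_r)$, $r=0,\dots,n$, with $\sum_r\chi_r^2=1$ on $K$.
\end{lemma}
\begin{proof}
By the flow-box theorem, $\mc L\vartheta=1$ has a smooth solution near each point of $\mc U$. Take the barycentric subdivision of a triangulation of $\mR^n$, so fine that every open vertex star meeting $K$ lies in one such neighborhood. Let $O_r$ be the union of those stars that meet $K$ and are centered at barycenters of $r$-simplices. For fixed $r$, the stars are pairwise disjoint, so $\mc L\vartheta_r=1$ has a smooth solution on $O_r$.

The $O_r$ cover $K$. Choose $\psi_r\in C_c^\infty(O_r)$ with $\sum_r\psi_r^2>0$ on $K$. Obtain $\chi_r$ by multiplying $\psi_r$ by a smooth function equal to $(\sum_r\psi_r^2)^{-1/2}$ on $K$. Finally, cut off $\vartheta_r$ outside a neighborhood of $\supp\chi_r$.
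\end{proof}

Given a smooth $\varphi:\mc D\to\mR^n$, set $\varphi_0=0$ and choose $R>\max_k\|\varphi_k\|_\infty$. The amplitudes $a_{rk}=\chi_r(R+\varphi_k)^{1/2}$, $0\le r,k\le n$, satisfy $\sum_r(a_{rk}^2-a_{r0}^2)=\varphi_k\sum_r\chi_r^2$. Relabeling the pairs $(a_{rk},\vartheta_r)$ gives $J=(n+1)^2$ carriers $(a_j,\theta_j)$ and a matrix $\Gamma$ with entries $0,\pm1$ such that
\begin{equation}\label{eq:squares}
    \varphi=\Gamma\,(a_1^2,\dots,a_J^2)^\top\quad\text{on }K.
\end{equation}
If $\supp\varphi\subset K$, the identity holds on all of $\mc D$.

For integers $s,J\ge1$ and parameters $1\le\beta\le\omega$, consider
\begin{equation}\label{eq:bank}
\begin{aligned}
    \dot\xi_l&=\omega(y-\xi_1-\dots-\xi_l),\\
    \dot\eta_j&=(-\beta+\ii j\omega)\eta_j+\beta(y-\xi_1-\dots-\xi_s),
\end{aligned}
\end{equation}
with $1\le l\le s$ and $1\le j\le J$. This is a real filter of order $s+2J$, whose poles have real part at most $-\beta$. The steady state of $\eta_j$ is $\mc N_j\mc P^sh$, where
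$$ \mc P=I-\omega\mc R_\omega, \qquad \mc N_j=\beta\mc R_{\beta-\ii j\omega}. $$
Put $\kappa_j=\ii j/(1+\ii j)$ and $\mc Z_j=2\kappa_j^{-s}\mc N_j\mc P^s$.

\begin{lemma}[Demodulation]\label{lem:demod}
Let $(a_j,\theta_j)$, $j\le J$, be carriers with $\|a_j\|_\infty+\|\mc La_j\|_\infty\le\bar a$, and put
$$\textstyle w_\omega=\sum_{j=1}^Ja_j\cos(j\omega\theta_j), \qquad \varepsilon=1/\beta+\beta/\omega. $$
The following hold with $c$ depending only on $s$ and $J$.

(a) $\|\mc Z_j\|\le c$ and $\|\mc Z_jw_\omega-a_je^{\ii j\omega\theta_j}\|_\infty\le c\bar a\varepsilon$.

(b) For $g\in C^{s+1}(\mc D)$,
$$ \|\omega^s\mc Z_jg\|_\infty\le c\varepsilon\big(\|\mc L^sg\|_\infty+\|\mc L^{s+1}g\|_\infty\big). $$

(c) For $g\in C^s(\mc D)$, we have $\|\omega^s\mc Z_jg\|_\infty\le c\|\mc L^sg\|_\infty$. For fixed $\beta\le\Omega$ and $p\in\{2,4\}$, moreover,
$$ \frac1\Omega\int_\Omega^{2\Omega}\|\omega^s\mc Z_jg\|_{L^p(\mu)}^p\dd\omega\le c\,\frac\beta\Omega\,\|\mc L^sg\|_\infty^p. $$
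\end{lemma}
\begin{proof}
The norm bound follows from $\|\mc P\|\le2$, $\|\mc N_j\|\le1$ and $2^{-1/2}\le|\kappa_j|\le1$. For $1\le|k|\le J$, let $b_k=a_{|k|}e^{\ii k\omega\theta_{|k|}}$, so that $w_\omega=\frac12\sum_kb_k$. Integrating \eqref{eq:carrier} gives
$$ \|\mc R_\lambda b_k-(\lambda+\ii k\omega)^{-1}b_k\|_\infty\le\bar a/(\operatorname{Re}\lambda)^2. $$
The choice $\lambda=\omega$ yields $\|\mc Pb_k-\kappa_kb_k\|_\infty\le\bar a/\omega$. By telescoping, $\|\mc P^sb_k-\kappa_k^sb_k\|_\infty\le2^s\bar a/\omega$. The choice $\lambda=\beta-\ii j\omega$ yields
$$ \Big\|\mc N_jb_k-\frac{\beta}{\beta+\ii(k-j)\omega}\,b_k\Big\|_\infty\le\frac{\bar a}\beta. $$
The fraction equals $1$ if $k=j$ and has modulus at most $\beta/\omega$ otherwise. Summing over $k$ proves (a).

For (b) and (c), put $u=\mc L^sg$. Since $\mc P=\mc R_\omega\mc L$ on the domain of $\mc L$,
$$ \omega^s\mc Z_jg=2\kappa_j^{-s}(\omega\mc R_\omega)^s\mc N_ju. $$
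The operator $\omega\mc R_\omega$ is a contraction on both $C(\mc D)$ and $L^p(\mu)$. So it suffices to estimate
$$ \mc N_ju(x)=\int_0^\infty\beta e^{-\beta t}u(\mc S^{-t}x)\,e^{\ii j\omega t}\dd t. $$
In (b), the inequality $\|\mc K^{-t}u-u\|_\infty\le t\|\mc Lu\|_\infty$ bounds this by $\beta\|u\|_\infty/\omega+\|\mc Lu\|_\infty/\beta$.
In (c), we have $|\mc N_ju|\le\|u\|_\infty$, and Plancherel's theorem gives $\int_\mR|\mc N_ju(x)|^2\dd\omega\le\pi\beta\|u\|_\infty^2$ for each $x$. Integration against $\mu$ completes the proof.
\end{proof}

For a scale $\delta>0$, our readout in steady state is
\begin{equation}\label{eq:readout}
    q(T)=\Gamma\,(|Y_1|^2,\dots,|Y_J|^2)^\top, \quad Y_j=\delta^{-1}\omega^s\mc Z_jh.
\end{equation}
Each component of $q$ is a real quadratic form in the state of \eqref{eq:bank}. We write $N_s=s+2(n+1)^2$.

\subsection{Observer Synthesis: Generic Outputs}
\begin{theorem}[Quadratic readouts suffice]\label{th:main}
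Let $1\le s\le\infty$. For every $f$, the pair $(f,h)$ is quadratically observable for generic $h\in C^s(\mc D)$.

If $s<\infty$, a generic $h$ has the following stronger property. For all $\varphi\in C_0(\mc U)^n$ and $\epsilon,\alpha>0$, there are a filter of order $N_s$ with poles in $\{\operatorname{Re}\lambda<-\alpha\}$ and an $n$-tuple $q$ of quadratic forms such that $\|q(T)-\varphi\|_\infty<\epsilon$.
\end{theorem}
\begin{proof}
Let $s<\infty$. For $\varphi\in C_c^\infty(\mc U)^n$ and $l\in\mN$, let $\mc O(\varphi,l)$ be the set of $h$ with the stated property for this $\varphi$, with $\epsilon=1/l$ and $\alpha=l$. This set is open.

To see that it is dense, take a smooth $g$ and the carriers of \eqref{eq:squares} for $K=\supp\varphi$. Put
$$ h=g+\delta\omega^{-s}w_\omega. $$
The functions $\omega^{-s}w_\omega$, $\omega\ge1$, are bounded in $C^s$. We can therefore fix $\delta$ so that $h$ lies in a given neighborhood of $g$ for all $\omega\ge1$. With $\beta=\omega^{1/2}$, Lemma \ref{lem:demod}(a,b) gives, uniformly on $\mc D$,
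$$ Y_j=\mc Z_jw_\omega+\delta^{-1}\omega^s\mc Z_jg=a_je^{\ii j\omega\theta_j}+O(\omega^{-1/2}). $$
By \eqref{eq:squares}, the readout \eqref{eq:readout} equals $\varphi+O(\omega^{-1/2})$. Hence $h\in\mc O(\varphi,l)$ for large $\omega$.

Now intersect the sets $\mc O(\varphi,l)$ over all $l$ and over a countable family of $\varphi$ that is dense in $C_0(\mc U)^n$. For $s=\infty$, omit the restriction on the order. Every $C^\infty$ neighborhood of $g$ contains a ball in some $C^{s'}$ norm, and the same construction applies with $s'$.
\end{proof}

Applying Theorem \ref{th:main} to the first output component and using Theorem \ref{th:linear}, we obtain the classification.

\begin{corollary}[Generic readout degree]
For generic $h\in C^s(\mc D,\mR^m)$, $1\le s\le\infty$, the least $d$ with $E_d(h)=0$ is $1$ if $m\ge m^\star$ and $2$ otherwise. If $\mu$ has positive entropy, it is $2$ for every $m$.
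\end{corollary}

\subsection{Observer Synthesis: Generic Systems}
Often the sensor is prescribed, for instance $y=x_1$. A generic vector field then supplies the carriers itself. Let $\mc F$ be the Fr\'echet space of $C^\infty$ vector fields that vanish outside $\mc D$. Quadratic observability does not involve $\mc X$, so it is defined for all $f\in\mc F$.

\begin{theorem}\label{th:plant}
For generic $f\in\mc F$, the pair $(f,h)$ is quadratically observable for every $h$ that is analytic near $\mc D$ and has finitely many critical points in $\mc D$.
\end{theorem}
\begin{proof}
Let $\mc H_l$ be the set of smooth $h$ with $\|h\|_{C^k(\mc D)}\le l^{k+1}k!$ for all $k\ge0$. These sets increase with $l$, and their union contains every function analytic near $\mc D$. Choose a countable set $\mc C\subset C_c^\infty(\operatorname{int}\mc D)$ such that, for every open $O$, its members supported in $O$ are dense in $C_0(O)$. It suffices to arrange this for finite unions of rational balls.

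For $a\in\mc C$, let $\mc F_a$ be the open set of fields with no zero on $\supp a$. Let $\mc O(a,l)$ be the set of fields for which one filter and one quadratic form $q$ satisfy
$$ \sup_{h\in\mc H_l}\big\|q(T)-|\nabla h|^2a^2\big\|_\infty<1/l. $$
This set is open. Indeed, $\mc H_l$ is bounded in $C^1$, the filter kernel is integrable, and the flow depends continuously on $f$ over bounded times.

We claim that the closure of $\mc O(a,l)$ contains $\mc F_a$. Given $f\in\mc F_a$, apply Lemma \ref{lem:cover} to $\supp a$. Let $(a_j,\theta_j,v_j)$, $j\le J=n(n+1)$, list the triples $(\chi_ra,\vartheta_r,v)$, where $v$ runs through the standard basis of $\mR^n$. For $s\ge2$, put
$$\textstyle \Phi=\id+\delta\omega^{-s}\sum_jv_ja_j\cos(j\omega\theta_j). $$
We have $\|\Phi-\id\|_{C^s}\le c\delta$ for all $\omega\ge1$. For small fixed $\delta$, the map $\Phi$ is thus a diffeomorphism preserving $\mc D$, and $f'=(\mathrm D\Phi\,f)\circ\Phi^{-1}\in\mc F$ is as close to $f$ in $C^{s-1}$ as desired.

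The flow of $f'$ is $\Phi\circ\mc S^t\circ\Phi^{-1}$. So if $T'$ is the steady-state map of $(f',h)$, then $T'\circ\Phi$ is that of $(f,h\circ\Phi)$. Taylor's formula gives, uniformly on $\mc D$ and over $h\in\mc H_l$,
$$\textstyle h\circ\Phi=h+\delta\omega^{-s}\sum_j(v_j\cdot\nabla h)\,a_j\cos(j\omega\theta_j)+O(\omega^{-2s}). $$
Apply Lemma \ref{lem:demod} with $\beta=\omega^{1/2}$ and the carriers $((v_j\cdot\nabla h)a_j,\theta_j)$. The remainder is handled by $\|\mc Z_j\|\le c$. We obtain
$$\textstyle \sum_j|\delta^{-1}\omega^s\mc Z_j(h\circ\Phi)|^2=|\nabla h|^2a^2+O(\omega^{-1/2}). $$
The left side is $q(T')\circ\Phi$ for a filter and a form that do not depend on $h$. Since $\Phi\to\id$ uniformly, $f'\in\mc O(a,l)$ for large $\omega$. As $s$ was arbitrary, the claim follows.

The sets $\mc O(a,l)\cup(\mc F\setminus\overline{\mc F_a})$ are therefore open and dense. Let $f$ belong to all of them, and let $h$ be as in the theorem. Then $|\nabla h|^2a^2\in\mc Q(h)$ for each $a\in\mc C$ supported in $O=\mc U\cap\{\nabla h\ne0\}$. These functions span a dense subspace of $C_0(O)$.

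Finally, $\mc Q(h)$ is invariant under $\mc K^{-t}$ for $t\ge0$, so it contains each $C_0(\mc S^tO)$. The backward orbit of a point of $\mc U$ is an infinite subset of $\mc U$, and hence meets $O$. Thus the sets $\mc S^tO$ cover $\mc U$, and a partition of unity gives $C_0(\mc U)\subset\mc Q(h)$.
\end{proof}

\subsection{Observer Synthesis: Prevalent Outputs}
A generic property can fail almost everywhere, and Theorem \ref{th:main} says nothing about noise. We address both points by choosing the carrier frequency at random, as in frequency hopping. By Lemma \ref{lem:demod}(c), a fixed output can interfere with only a small fraction of the available frequencies.

\begin{theorem}\label{th:prevalent}
Fix $\mu$ and $1\le s<\infty$. For prevalent $h\in C^s(\mc D)$, observers of degree $2$ and order $N_s$ achieve arbitrarily small RMS error.

If $\supp\mu$ contains no equilibrium, then a prevalent $h$ also has the following property. There is $c_h$ such that, for each $\Delta\in(0,1/2]$, some observer of this kind has long-run RMS error at most
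$$ c_h\,\Delta^{1/(3s+1)}\,|\log\Delta|^5 $$
under every additive measurement noise bounded by $\Delta$.
\end{theorem}
\begin{proof}
Choose $\varphi^{(l)}\in C_c^\infty(\mc U)^n$ tending to $\id$ in $L^2(\mu)$. Let $w^{(l)}_\omega$ and $\bar a_l$ come from its carriers in \eqref{eq:squares}. Choose $\delta_l>0$ such that $\delta_l\|\omega^{-s}w^{(l)}_\omega\|_{C^s}\le l^{-2}$ for all $\omega\ge1$. Then choose $\Omega_l\ge1$ so large that the numbers
$$ B_l=(1+\bar a_l+\delta_l^{-1})^4\,\Omega_l^{-2/3} $$
are summable. Let the $\omega_l$ be independent and uniform on $[\Omega_l,2\Omega_l]$. The law of
$$\textstyle w=\sum_l\delta_l\,\omega_l^{-s}\,w^{(l)}_{\omega_l} $$
has compact support in $C^s$, since $w$ is a continuous function on a product of compact intervals.

Fix any $h^0\in C^s$ and put $h=h^0+w$. Let $g_l$ be $h$ with the $l$th summand of $w$ removed. It is independent of $\omega_l$, and $\|g_l\|_{C^s}\le\|h^0\|_{C^s}+2$. Use \eqref{eq:bank} and \eqref{eq:readout} with $\omega=\omega_l$, $\delta=\delta_l$ and $\beta=\Omega_l^{1/3}$. Write $Y_j=a_je^{\ii j\omega\theta_j}+U_j$. Lemma \ref{lem:demod}(a,c), applied conditionally on $g_l$, gives
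$$ \mathbb E\|U_j\|_{L^p(\mu)}^p\le c\,(\bar a_l^{\,p}+\delta_l^{-p})\,\Omega_l^{-2/3}, \quad p=2,4, $$
where $c$ depends on $h^0$ but not on $l$. Since
$$ \big||Y_j|^2-a_j^2\big|\le2\bar a_l|U_j|+|U_j|^2, $$
the error $\epsilon_l=\|q(T)-\varphi^{(l)}\|_{L^2(\mu)}$ satisfies $\mathbb E\epsilon_l^2\le cB_l$. Hence $\epsilon_l\to0$ almost surely.

Suppose now that $\supp\mu\subset\mc U$. We may use a single $\varphi^{(l)}=\varphi$ that equals $\id$ on $\supp\mu$, with $\delta_l$ proportional to $l^{-2}$ and $\Omega_l=2^l$. Then $\sum_ll^{-10}2^{2l/3}\,\mathbb E\epsilon_l^2<\infty$, so $\epsilon_l=O(l^52^{-l/3})$ almost surely.

The filter $\mc Z_j$ acts on signals as convolution with a measure of total variation at most $c$. Noise bounded by $\Delta$ thus changes $Y_j$ by at most $cl^22^{sl}\Delta$. Also, $|Y_j|\le cl^2$ by Lemma \ref{lem:demod}(c). The RMS error with noise is consequently at most
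$$ c_h\,l^5\big(2^{-l/3}+2^{sl}\Delta+(2^{sl}\Delta)^2\big). $$
Taking $l=\lceil\frac3{3s+1}\log_2(1/\Delta)\rceil$ gives the stated bound.

In both cases, the minimum of $\epsilon_l$ over $\omega\in[\Omega_l,2\Omega_l]$ is a continuous function of $h$. The outputs for which these minima tend to zero, or are $O(l^52^{-l/3})$, form the required Borel sets.
\end{proof}

\subsection{Observer Synthesis: Analytic Outputs}
The compactly supported perturbations used above can be replaced by analytic ones. Let $\mc A_\rho$ be the Banach space of real functions $h(x)=\int_{\mR^n}e^{\ii\zeta\cdot x}\check h(\zeta)\dd\zeta$ with finite norm $\int|\check h(\zeta)|e^{\rho|\zeta|}\dd\zeta$. For $\rho>0$, its members are analytic.

\begin{theorem}\label{th:analytic}
Let $\mc Y\subset\mc U$ be compact and invariant, with $f$ analytic near $\mc Y$. There is $\rho_0>0$ such that, for $0<\rho<\rho_0$ and generic $h\in\mc A_\rho$, the restrictions of the members of $\mc Q(h)$ are dense in $C(\mc Y)$.
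\end{theorem}
\begin{proof}
Fix the carriers of Lemma \ref{lem:cover} for $K=\mc Y$. Put $J=(n+1)^2$ and $\Lambda=J\max_r\|\nabla\vartheta_r\|_\infty$. Take $\tau$ from the definition of time-analyticity, valid for all entire outputs, and set $\rho_0=\tau/(4\Lambda)$.
For a polynomial map $\varphi$ and $\epsilon>0$, consider the set of $h$ for which quadratic readouts approximate $\varphi$ on $\mc Y$ with error below $\epsilon$. It is open, and it suffices to prove that it is dense.

Take the carriers of \eqref{eq:squares}, whose phases do not depend on $\varphi$. Let $\Psi$ be a real Schwartz function such that $\int\Psi(u)e^{-\ii\zeta\cdot u}\dd u$ equals $1$ for $|\zeta|\le\Lambda$ and $0$ for $|\zeta|\ge2\Lambda$. Define
$$\textstyle v_\omega(x)=\int\Psi(u)\,w_\omega(x-u/\omega)\dd u. $$
Up to an error $O((|u|+|u|^2)/\omega)$, the value $w_\omega(x-u/\omega)$ equals $\sum_ja_j(x)\cos(j\omega\theta_j(x)-ju\cdot\nabla\theta_j(x))$. Hence $\|v_\omega-w_\omega\|_\infty=O(1/\omega)$.
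The transform $\check v_\omega$ is uniformly bounded and supported in $|\zeta|\le2\Lambda\omega$, so $\|v_\omega\|_{\mc A_\rho}\le c\omega^ne^{2\rho\Lambda\omega}$.

Let $g\in\mc A_\rho$ have compactly supported transform. Such $g$ are dense. The output $h=g+e^{-\tau\omega/2}v_\omega$ is entire, and tends to $g$ in $\mc A_\rho$ as $\omega\to\infty$. With $\beta=\omega^{1/3}$, put
$$ \mc G_j=\frac{2\beta}{\sqrt\pi}\int_\mR e^{-\beta^2t^2+\ii j\omega t}\,\mc K^{-t}\dd t. $$
For the functions $b_k$ in the proof of Lemma \ref{lem:demod}, inequality \eqref{eq:carrier} gives
$$ \mc G_jb_k=2e^{-(j-k)^2\omega^2/(4\beta^2)}\,b_k+O(1/\beta). $$
Since $\|\mc G_j\|\le2$, it follows that $\mc G_jv_\omega=b_j+o(1)$. Shifting the contour to $\operatorname{Im}t=\tau$ gives $|\mc G_jg|\le ce^{\beta^2\tau^2-\tau\omega}$ on $\mc Y$. Therefore $e^{\tau\omega}|\mc G_jh|^2\to a_j^2$ uniformly on $\mc Y$.

By Lemma \ref{lem:past}, the real and imaginary parts of $\mc G_jh$ are uniform limits on $\mc Y$ of linear readouts of stable causal filters. Equation \eqref{eq:squares} now gives density.
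\end{proof}

\subsection{Convergence and Learning from Data}
We now turn quadratic observability into a guarantee for all initial states. At an equilibrium, $T=-F^{-1}Gh$, so a filter adds nothing to the current output. The equilibria must therefore be interpolated by a static term.

\begin{corollary}[Uniform convergence]
Let $(f,h)$ be quadratically observable, with $\mc E$ finite and $h$ injective on $\mc E$. Let $p$ be the Lagrange polynomial satisfying $p(h(x))=x$ on $\mc E$; its degree is at most $2$ if $|\mc E|\le3$. For all $\epsilon,\alpha>0$, there are a stable filter and quadratic forms $q$ such that $\hat x=p(y)+q(\xi)$, started from $\xi(0)=0$, satisfies
$$ \|\hat x(t)-x(t)\|\le\epsilon+ce^{-\alpha t} \quad\text{for all }x(0)\in\mc X,\ t\ge0. $$
For generic $h\in C^s(\mc D)$ with $s<\infty$, the order can be taken to be $N_s$. Two filters of that order, reset and retuned on a fixed schedule, then achieve $\hat x(t)-x(t)\to0$ uniformly in $x(0)$.
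\end{corollary}
\begin{proof}
The function equal to $\id-p\circ h$ on $\mc X$ and to $0$ on $\mc D\setminus\mc U$ is well defined and continuous. By Tietze's theorem, it extends to a member of $C_0(\mc U)^n$. Approximate it by $q(T)$, using the filters of Lemma \ref{lem:past}(a) with pole $-2\alpha$, or those of Theorem \ref{th:main}. Then apply \eqref{eq:transient}.

For the last claim, the observer for $\epsilon=1/l$ has error at most $2/l$ after a time $\tau_l\ge1$ that does not depend on the initial state. Put $t_l=\tau_1+\dots+\tau_l$. Start this observer at $t_{l-1}$ and read it on $[t_l,t_{l+1})$. At most two observers run at any time.
\end{proof}

Quadratic observability also means that the power spectrum of the output determines the full statistics of the state.

\begin{corollary}
Let $(f,h)$ be quadratically observable. Two invariant probability measures on $\mc X$ that give no mass to $\mc E$ coincide if they give the same mean to $h\cdot\mc K^th$ for all $t\ge0$.
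\end{corollary}
\begin{proof}
By invariance, they agree on every product $(\mc K^{-t}h)(\mc K^{-t'}h)$, and hence on $C_0(\mc U)$.
\end{proof}

The carriers serve only in the proofs. By Lemma \ref{lem:past}(a), a sufficiently long chain of identical first-order filters does as well as any other filter. This gives Algorithm \ref{alg}, which is a convex problem and uses no model.

\begin{algorithm}[t]
\caption{Observer synthesis with a readout of degree $d$}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Record of $(x,y)$ on $[0,t_f]$; order $N$; $\alpha>0$.
\State Integrate $\dot\xi_l=\alpha(\xi_{l-1}-\xi_l)$, $1\le l\le N$, with $\xi_0=y$.
\State Minimize $t_f^{-1}\int_0^{t_f}\|x-q(\xi,y)\|^2\dd t$ over polynomial maps $q$ of degree at most $d$ whose coefficient vector has norm at most $N$.
\Statex \textbf{Output:} The filter and a minimizer $q_{N,t_f}$.
\end{algorithmic}
\end{algorithm}

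\begin{corollary}[Consistency]
For $\mu$-almost every initial state of the record,
$$ \lim_{N\to\infty}\lim_{t_f\to\infty}\|\id-q_{N,t_f}(T,h)\|_{L^2(\mu)}=E_d(h). $$
In particular, the limit is zero for $d=2$ whenever $(f,h)$ is quadratically observable.
\end{corollary}
\begin{proof}
The objective is a quadratic function of the coefficients of $q$. By \eqref{eq:transient} and Birkhoff's theorem, it converges to $\|\id-q(T,h)\|^2_{L^2(\mu)}$, uniformly on the feasible ball. The feasible classes increase with $N$. By Lemma \ref{lem:past}(a), their union approximates every readout of degree $d$ uniformly.
\end{proof}

\section{Examples}\label{sec:examples}
The errors in the following examples can be computed exactly, so no simulation is needed.

\subsection{A System with a Limit Cycle}
Let $\mu$ be the invariant measure on a periodic orbit of an analytic system, such as the van der Pol cycle in \cite{yetang}, and let $h$ be analytic. Denote by $x^{[l]}$ and $y^{[l]}$ the Fourier coefficients of the state and the output along the orbit. Here $m^\star=1$, and Theorem \ref{th:floor} gives
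$$\textstyle E_1(h)^2=\sum_{l\ne0:\ y^{[l]}=0}\|x^{[l]}\|^2. $$
Koopman--Luenberger observers can thus be made arbitrarily accurate on the cycle exactly when the output contains every harmonic of the state. This accords with the trend reported in \cite{yetang}, although it does not prove convergence of the particular monomial design used there.

\subsection{A Chaotic System with a Symmetry}
Consider the Lorenz system with $y=x_1$:
$$\begin{aligned}
\dot x_1&=10(x_2-x_1), \qquad \dot x_2=x_1(28-x_3)-x_2,\\
\dot x_3&=x_1x_2-\tfrac83x_3.
\end{aligned}$$
Let $\mu$ be invariant under the symmetry $x\mapsto(-x_1,-x_2,x_3)$, as is the physical measure of the attractor \cite{tucker}.
On $\supp\mu$, the function $e_2=h+\mc Lh/10$ is a uniform limit of linear readouts. However, $e_3$ is even under the symmetry, while every $\mc K^th$ is odd. Hence $E_1(h)$ equals the standard deviation of $x_3$, and no dictionary estimates $x_3$ better than its mean does.

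On the other hand, $e_3=\mc R_{8/3}(e_1e_2)$ on $\supp\mu$, so $E_2(h)=0$. Squared features are a known remedy for this symmetry in reservoir computing \cite{lu}. Theorems \ref{th:linear} and \ref{th:main} show that, under positive entropy, both the failure and the remedy occur for generic outputs, with no symmetry present.

\subsection{A System without Quadratic Observability}
Genericity cannot be dropped. Consider
$$ \dot x_1=-x_2, \quad \dot x_2=x_1, \quad \dot x_3=-x_3+x_1^3, \quad y=x_1, $$
with $\mu$ on the periodic orbit where $x_1=\cos t$. Quadratic readouts produce exactly the harmonics of order at most two. The coordinate $x_3$ contains a third harmonic of amplitude $1/(4\sqrt{10})$. Hence $E_2(h)=1/\sqrt{320}$, whereas $E_3(h)=0$.

\section{Conclusions}\label{sec:conclusions}
We have determined the least readout degree with which linear filters of a generic output reconstruct the state of a smooth flow in mean square. The degree is one when the number of outputs reaches the multiplicity $m^\star$, and two otherwise. Under positive entropy, enlarging the dictionary of a Koopman--Luenberger observer therefore generically leaves an error floor. A quadratic readout removes the floor, and it can still be learned by convex least squares.

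The positive results have limits. They do not certify a given polynomial model, and a checkable test of quadratic observability would be valuable. Our constructions use weak, high-frequency components of the output, so they give no guarantee at a fixed sampling rate. We also do not know whether the noise exponent in Theorem \ref{th:prevalent} is optimal. Finally, as in \cite{yetang}, training requires state data.

\end{document}
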